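# Stopped Policy Programming: The Simulation Cost of Correcting an Approximate Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy derived from an approximate value function can pay for the approximation error at every time step. We determine how much simulation is needed, at decision time, to remove this loss in Markov decision processes with a relative-entropy control cost. Let $H$ be the effective horizon, and let $B$ be the $\ell_\infty$-norm error in units of the temperature. We introduce a policy iteration method, stopped policy programming (SPP), whose loss after $k$ iterations is at most $HB(B/k)^k$. Its Monte-Carlo implementation acts near-optimally with $H^{O(\kappa)}$ simulator calls per decision, where $\kappa=\log H/\log(2+B^{-1}\log H)$, whatever the numbers of states and actions. We prove that every planner needs $H^{\Omega(\kappa)}$ calls, even with two actions. These bounds hold for $H^{-c}\le B\le\log H$, where $c>0$ is a universal constant. If the optimal value function has bounded span, no approximation has to be supplied. For average-reward problems of this kind, the best loss attainable with $n$ calls per decision is $\exp(-\Theta(\sqrt{\log n\,\log\log n}))$.

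**Keywords:** approximate dynamic programming, Markov decision processes, relative-entropy control, Monte-Carlo planning, query complexity.

## 1. Introduction

In large control problems, dynamic programming delivers only an approximation of the optimal value function. The horizon $H=1/(1-\gamma)$ then amplifies the error (Singh and Yee, 1994). For the relative-entropy control problem studied here, an approximation with error $B$ induces a soft-max policy $\pi_0$ with the guarantee
$$\|V^*-V^{\pi_0}\|\le HB .$$
Azar, Gómez and Kappen (2010) derived dynamic policy programming (DPP) from this control problem. They showed that errors with zero mean cancel over its iterations. A persistent error, such as the bias of a function approximator, does not cancel. The usual remedy is to simulate from the current state before acting.

When transitions are deterministic, this remedy is cheap. The undiscounted finite-horizon Bellman equation becomes linear after exponentiation (Kappen, 2005; Todorov, 2006), and the method of Sinclair and Jerrum (1989) corrects the error at a cost polynomial in the horizon and in $e^B$. Random transitions destroy the linearity. To our knowledge, no bound subexponential in $H$ and independent of the state space was known for them, even when the rewards and the error are both of the order of the temperature.

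This paper determines the cost up to a constant factor in the exponent. For any constant target loss, the number of simulator calls per decision is as follows.

| Error $B$ | Calls necessary and sufficient |
|---|---|
| $H^{-\beta}$, for small fixed $\beta>0$ | $H^{\Theta(1/\beta)}$ |
| constant | $H^{\Theta(\log H/\log\log H)}$ |
| $\log H$ | $H^{\Theta(\log H)}$ |

The upper bound comes from one change to policy iteration. A rollout is stopped at a random time, and the odds of stopping at a state-action pair equal the amount by which the current estimate exceeds its own Bellman backup there. This preserves optimism and makes the excess decay at a factorial rate. The lower bound shows that the resulting depth of nested simulation cannot be avoided.

Section 2 fixes the notation and the planning model. Section 3 derives SPP and gives its rate of convergence. Section 4 treats approximation errors and the sampling-based algorithm. Section 5 states the lower bound and its consequences. Sections 6 and 7 discuss earlier work and open questions. The proofs are in the appendices.

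## 2. Preliminaries

For a real function $f$ on a finite set we write $\|f\|=\max|f|$, $\mathrm{sp}(f)=\max f-\min f$ and $f^+=\max(f,0)$. Products and inequalities of functions are pointwise. Logarithms are natural unless a base is shown.

### 2.1 Markov Decision Processes

A discounted Markov decision process (MDP) has states $\mathcal X$, actions $\mathcal A$, a transition kernel $P$, a reward $r$ and a discount factor $\gamma\in[0,1)$. Put $\mathcal Z=\mathcal X\times\mathcal A$, and fix a baseline policy $\bar\pi$.

**Assumption 1 (Regularity).** The sets $\mathcal X$ and $\mathcal A$ are finite, $\bar\pi$ is positive, and $\|r\|\le R_{\max}$.

None of our bounds depends on the sizes of these sets. We use the operators
$$(\pi Q)(x)=\sum_a\pi(a|x)Q(x,a),\qquad (PV)(z)=\sum_yP(y|z)V(y),\qquad P^\pi Q=P(\pi Q).$$
The value of a stationary policy $\pi$ at inverse temperature $\eta$ is
$$V^\pi(x)=\mathbb E^\pi_x\sum_{t\ge0}\gamma^t\Big[r(x_t,a_t)-\tfrac1\eta\,\mathrm{KL}(\pi\|\bar\pi)(x_t)\Big],\qquad Q^\pi=r+\gamma PV^\pi .$$
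We measure rewards, values and errors in units of $1/\eta$, so that **$\eta=1$ from now on**. For action preferences $\Psi:\mathcal Z\to\mathbb R$, define
$$\mathcal L\Psi=\log(\bar\pi e^{\Psi}),\qquad \pi_\Psi(a|x)=\bar\pi(a|x)e^{\Psi(x,a)-\mathcal L\Psi(x)},\qquad \mathcal T\Psi=r+\gamma P\mathcal L\Psi .$$
The operator $\mathcal T$ is a monotone $\gamma$-contraction. Its fixed point is the optimal action-value function $Q^*$, and we have $V^*=\mathcal LQ^*$ and $\pi^*=\pi_{Q^*}$ (Azar et al., 2010, Proposition 1). Also $\|Q^*\|\le HR_{\max}$.

For all $\pi$ and $\Psi$, the definition of $\pi_\Psi$ gives
$$\pi\Psi-\mathrm{KL}(\pi\|\bar\pi)=\mathcal L\Psi-\mathrm{KL}(\pi\|\pi_\Psi).\tag{1}$$
Taking $\Psi=Q^*$ and summing along a trajectory yields
$$V^*(x)-V^\pi(x)=\mathbb E^\pi_x\sum_{t\ge0}\gamma^t\,\mathrm{KL}(\pi\|\pi^*)(x_t).\tag{2}$$
Taking $\pi=\pi_\Psi$ yields
$$V^\pi=\mathcal L\Psi-\pi(\Psi-Q^\pi),\qquad \Psi-Q^\pi=\sum_{t\ge0}(\gamma P^\pi)^t(\Psi-\mathcal T\Psi).\tag{3}$$

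### 2.2 Planning with a Guide

We call the given approximation of $Q^*$ the *guide*.

**Assumption 2 (Guide).** The function $\Psi_0$ satisfies $0\le\Psi_0-Q^*\le B$ for a known $B>0$.

Any approximation with two-sided error at most $B/2$ takes this form once $B/2$ is added to it.

A *planner* is a randomized algorithm that receives a state $x$ and returns an action. It may make two kinds of calls, at $x$ or at any state $x'$ that an earlier call has returned.

- A simulator call at $(x',a)$ returns $r(x',a)$ and an independent draw from $P(\cdot|x',a)$.
- A guide call returns $\Psi_0(x',a)$, or $\mathcal L\Psi_0(x')$, or a draw from $\pi_0(\cdot|x')$, where $\pi_0=\pi_{\Psi_0}$.

With few actions, the last two can be computed from the first. For a constant guide they require only a sampler for $\bar\pi$.

The *cost* of a planner is its expected number of calls, maximized over $x$. The law of its output is a stationary policy $\pi$. The planner is *$\varepsilon$-optimal* if $\|V^*-V^\pi\|\le\varepsilon$. Our bounds are stated in terms of
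$$\kappa(B,y)=\frac{y}{\log(2+y/B)} .$$

## 3. Stopped Policy Programming

We first motivate the recursion and then state its guarantee.

### 3.1 From Policy Iteration to the SPP Recursion

Let $\pi=\pi_\Psi$, and let $\delta=\Psi-\mathcal T\Psi$ be the Bellman residual. By (3), the policy $\pi$ earns almost all that $\Psi$ promises if the *excess* $\delta^+$ is small. If moreover $\Psi\ge Q^*$, then $\pi$ is near-optimal. We therefore want to shrink the excess while remaining optimistic.

Policy iteration replaces $\Psi$ by $Q^\pi=\Psi-(I-\gamma P^\pi)^{-1}\delta$. This removes the excess, but it can land far below $Q^*$ and so discard the information in the guide. SPP damps the step separately at each state-action pair:
$$\mathcal O\Psi=\Psi-F,\qquad\text{where}\qquad(1+\delta^+)F=\delta+\gamma P^\pi F.\tag{4}$$
With $\lambda=1/(1+\delta^+)$, the unique solution is
$$F(z)=\mathbb E^\pi_{z_0=z}\sum_{t\ge0}\gamma^t\,\lambda(z_0)\cdots\lambda(z_t)\,\delta(z_t).\tag{5}$$
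Thus $\mathcal O\Psi$ is the value of a rollout of $\pi$ that is stopped at each pair $z$ with probability $1-\lambda(z)$ and then receives the terminal value $\Psi(z)$.

**Algorithm 1 (SPP).** Starting from the guide $\Psi_0$, set $\Psi_{k+1}=\mathcal O\Psi_k$ for $k=0,\dots,K-1$. Return $\pi_K=\pi_{\Psi_K}$.

The recursion has no step size and does not use $B$. In contrast to DPP, it keeps the baseline fixed and solves the regularized problem itself.

### 3.2 Performance Guarantee

**Theorem 1 (Performance loss of SPP).** Under Assumptions 1 and 2, for every $k\ge1$,
$$Q^{\pi_k}\le Q^*\le\Psi_k\qquad\text{and}\qquad\|\Psi_k-Q^{\pi_k}\|\le HB\,(B/k)^k .$$

*Proof.* See Appendix A.

The reason for the rate is as follows. A step that lowers $\Psi(z)$ by $F(z)$ multiplies the excess at $z$ by at most $F(z)^+$. Optimism limits the total decrease at $z$ to $B$. A product of $k$ positive numbers with sum at most $B$ is at most $(B/k)^k$.

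## 4. Stopped Policy Programming with Approximation

The expectation (5) cannot be computed exactly in a large problem. We first bound the effect of errors in the update, and then implement the update by sampling.

### 4.1 The $\ell_\infty$-norm Bound for Approximate SPP

**Theorem 2 (Performance loss of approximate SPP).** Let Assumptions 1 and 2 hold, and let $K\ge1$. Suppose that $\Psi_{k+1}=\mathcal O\Psi_k+e_k$ with $\|e_k\|\le\xi$ for all $k<K$. Then
$$-K\xi\ \le\ \Psi_K-Q^*\ \le\ \Psi_K-Q^{\pi_K}\ \le\ H\left[B\Big(\frac{B+2K\xi}{K}\Big)^K+2K\xi\right].$$

*Proof.* See Appendix A.

### 4.2 Monte-Carlo Planning with SPP

We represent $\Psi_k$ by a randomized procedure $\hat D_k$ with values in $[-M,M]$, where $M=2B$. We *define* $\Psi_k=\Psi_0+\mathbb E\hat D_k$. The sampling bias of one level is then the error $e_k$ of Theorem 2, and a single sample size $n$ serves all levels.

**Algorithm 2 (Sampling-based SPP).** Let $\hat D_0=0$. Given $\hat D_k$, define the following procedures. Every invocation uses fresh randomness.

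1. $\mathrm{Mean}_k(z)$ returns the average of $n$ runs of $\hat D_k(z)$.
2. $\mathrm{Act}_k(x)$ draws $a\sim\pi_0(\cdot|x)$ and accepts it with probability $\exp(\mathrm{Mean}_k(x,a)-M)$. It repeats until it accepts, and returns that action.
3. $\mathrm{Soft}_k(x)$ draws $a_1,\dots,a_n\sim\pi_0(\cdot|x)$ and returns
$$\mathcal L\Psi_0(x)+\log\Big(\frac1n\sum_i\exp\mathrm{Mean}_k(x,a_i)\Big).$$
4. $\mathrm{Res}_k(z)$ draws $y_1,\dots,y_n\sim P(\cdot|z)$ and returns
$$\Psi_0(z)+\mathrm{Mean}_k(z)-r(z)-\frac\gamma n\sum_i\mathrm{Soft}_k(y_i).$$
5. $\mathrm{Roll}_k(z)$ simulates $z_0=z,z_1,\dots,z_{n-1}$, choosing actions with $\mathrm{Act}_k$. It sets $d_t=\mathrm{Res}_k(z_t)$ and returns
$$\sum_{t<n}\gamma^td_t\prod_{j\le t}(1+d_j^+)^{-1}.$$
6. $\hat D_{k+1}(z)$ subtracts the average of $n$ runs of $\mathrm{Roll}_k(z)$ from $\mathrm{Mean}_k(z)$, and clips the result to $[-M,M]$.

On input $x$, the planner returns $\mathrm{Act}_K(x)$.

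**Theorem 3 (Cost of sampling-based SPP).** Let Assumptions 1 and 2 hold, let $\varepsilon>0$, and put
$$\Lambda=\frac{(2+R_{\max})He^B}{\min(1,\varepsilon)} .$$
For suitable $K$ and $n$, depending only on $B$ and $\Lambda$, Algorithm 2 is $\varepsilon$-optimal and has cost at most
$$\Lambda^{C(1+\kappa(B,\log\Lambda))},$$
where $C$ is a universal constant.

*Proof.* See Appendix B.

### 4.3 Planning without a Guide

If $Q^*$ has bounded span, then some constant function is a guide, and the planner can find that constant itself.

**Corollary 4 (Bounded span).** Let Assumption 1 hold, and suppose that $\mathrm{sp}(Q^*)\le B$ for a known $B>0$. There is an $\varepsilon$-optimal planner that uses only the simulator and draws from $\bar\pi$. Its cost obeys the bound of Theorem 3 with a larger universal constant.

*Proof.* See Appendix B.

Here the baseline may be suboptimal by an amount of order $H$. Its trajectories need not resemble those of $\pi^*$, and no mixing condition is imposed.

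## 5. Lower Bounds

The exponent in Theorem 3 has the right order, even when the guide is constant.

**Theorem 5 (Lower bound).** There are universal constants $c>0$ and $H_0$ with the following property. Let $H\ge H_0$ and $H^{-c}\le B\le\log H$. Consider the MDPs with two actions, uniform baseline, $\|r\|\le1$ and $\|Q^*\|\le B/2$, equipped with the guide $\Psi_0\equiv B/2$. If a planner has cost at most $H^{c\,\kappa(B,\log H)}$ on all of them, then on one of them its policy satisfies $\|V^*-V^\pi\|>\sqrt H$.

*Proof.* See Appendix C.

**Corollary 6 (The cost of correction).** Let $R_{\max}=1$, $H\ge H_0$, $H^{-c}\le B\le\log H$ and $1/H\le\varepsilon\le\sqrt H$. Under Assumption 2, the least worst-case cost of an $\varepsilon$-optimal planner is
$$H^{\Theta\left(\log H/\log(2+B^{-1}\log H)\right)} .$$
The same holds without a guide for the class $\mathrm{sp}(Q^*)\le B$.

*Proof.* In this range $H\le\Lambda\le H^4$, so $\kappa(B,\log\Lambda)\le4\kappa(B,\log H)$. Also $\kappa(B,\log H)\ge1$. Apply Theorem 3, Corollary 4 and Theorem 5. ∎

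We now remove the discount. The *gain* of a policy is the long-run average of $r-\mathrm{KL}(\pi\|\bar\pi)$. The average-reward optimality equation is
$$\rho+q=r+P\mathcal Lq,\tag{6}$$
where the number $\rho$ is the optimal gain and $q$ is the bias.

**Corollary 7 (Average reward).** Fix $B>0$. Consider the MDPs with $\|r\|\le1$ for which (6) has a solution with $\mathrm{sp}(q)\le B$. As $\varepsilon\to0$, the least worst-case cost of a planner with gain at least $\rho-\varepsilon$ from every state is
$$(1/\varepsilon)^{\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))} .$$
Equivalently, the least loss of gain that can be guaranteed at cost $n$ is $\exp(-\Theta(\sqrt{\log n\,\log\log n}))$.

*Proof.* See Appendix D.

The loss thus falls faster than every power of $1/\log n$, but more slowly than every power of $1/n$.

## 6. Related Work

DPP and its successors analyze how errors made during learning affect the final policy (Azar et al., 2010; Vieillard et al., 2020; Kozuno et al., 2022). The resulting sample bounds grow with the number of state-action pairs, as do the minimax rates of Liu (2026) for the regularized problem. Azar et al. also proposed estimating the soft-max by sampling when there are many actions. Algorithm 2 does this.

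Planning at a cost independent of the state space goes back to sparse sampling (Kearns, Mansour and Ng, 2002), whose cost is exponential in $H$. For entropy-regularized problems, Grill et al. (2019) obtained $\tilde O(\varepsilon^{-4})$ calls for a fixed discount factor, and Dam (2026) lowers the exponent with higher-order expansions. Beck et al. (2023) and Meunier, Reisinger and Zhang (2025) obtain bounds polynomial in $1/\varepsilon$ by multilevel Monte Carlo. The latter allow general action spaces, under a condition that requires a high temperature. These results concern the dependence on $\varepsilon$. They do not give a subexponential dependence on $H$ in our regime. Goldberg and Chen (2018) use nested simulation to solve optimal stopping in polynomial time at any fixed accuracy.

Our question is closest to that of Sinclair and Jerrum (1989), who showed that crude estimates of the weights of subtrees suffice for accurate sampling from a tree. Rohatgi et al. (2025) developed this idea for language models guided by imperfect value functions. Both works concern deterministic transitions. Corollary 6 gives the analogue for random transitions: correction remains possible in quasi-polynomial time, but not in polynomial time.

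Several ingredients have precedents. The update (4) is a form of $\lambda$-policy iteration (Bertsekas and Ioffe, 1996) with a state-dependent $\lambda$ (Yu and Bertsekas, 2012). Policy iteration is Newton's method (Puterman and Brumelle, 1979), and its regularized form converges quadratically near the solution (Cen et al., 2022). Damping Newton's method according to the size of the residual is familiar from pseudo-transient continuation (Kelley and Keyes, 1998). We are not aware of an earlier use of the one-sided pointwise rule $\lambda=1/(1+\delta^+)$, or of its factorial rate. The lower bound traces ancestral lines in a Wright–Fisher population (Kingman, 1982). It reads a hidden bit only when a simulation is forced to, as in the composition theorem of Gavinsky et al. (2019).

## 7. Discussion and Future Work

We have determined, up to a constant factor in the exponent, how the error of a value function trades against simulation at decision time. For $B\le\log H$, correction has polynomial cost exactly when $B$ is polynomially small in the horizon. Otherwise its cost is superpolynomial but quasi-polynomial.

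The control cost is essential. Without it, consider a binary tree of depth $d$ with one rewarded leaf, followed by a restart. The bias has bounded span and the gain is of order $1/d$, but finding the leaf takes order $2^d$ calls.

The constants in our two exponents are far apart, and Algorithm 2 is not intended for practical use as written. We have not matched the bounds for $B\gg\log H$. It would also be useful to replace Assumption 2 by an $\ell_p$-norm condition, and to test the update (4) with fitted preferences in place of nested simulation.

## Appendix A. Proofs of Theorems 1 and 2

Theorem 1 is the case $\xi=0$ of Theorem 2. We first analyze one step.

**Lemma 8.** Let $u=\Psi-Q^*$ satisfy $-m\le u\le b$, where $m,b\ge0$. Let $\delta$ and $F$ be as in (4). Then:

1. $\mathcal O\Psi-\mathcal T\mathcal O\Psi\le\delta^+F$;
2. $u-b\le F\le\min(1,\,u+m)$.

In particular, $-m\le\mathcal O\Psi-Q^*\le b$.

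*Proof.* Write $\pi=\pi_\Psi$. For any $G$, Jensen's inequality gives
$$\mathcal L(\Psi-G)=\mathcal L\Psi+\log(\pi e^{-G})\ge\mathcal L\Psi-\pi G .$$
Hence
$$\mathcal T(\Psi-G)\ge\mathcal T\Psi-\gamma P^\pi G.\tag{7}$$
With $G=F$ this gives $\mathcal O\Psi-\mathcal T\mathcal O\Psi\le\delta-F+\gamma P^\pi F=\delta^+F$, which is the first claim.

The function $F$ is the fixed point of the monotone contraction $\mathcal SG=\lambda(\delta+\gamma P^\pi G)$. Therefore $\mathcal SG\ge G$ implies $F\ge G$, and $\mathcal SG\le G$ implies $F\le G$.

*Lower bound on $F$.* Taking $G=u$ in (7) gives $\delta\ge u-\gamma P^\pi u$. Since $u-b\le0$ and $0<\lambda\le1$,
$$\mathcal S(u-b)\ge\lambda(u-\gamma b)\ge\lambda(u-b)\ge u-b .$$

*Upper bound on $F$.* Put $f(t)=1-e^{-t}$, $w=u+m\ge0$ and $v=\mathcal L\Psi-\mathcal LQ^*+m$. The definition of $\pi_\Psi$ gives $\pi e^{-w}=e^{-v}$, that is, $\pi f(w)=f(v)$. Moreover,
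$$\gamma Pv=\mathcal T\Psi-Q^*+\gamma m\le w-\delta .$$
The function $f$ is concave and increasing, with $f(0)=0$. So
$$\gamma P^\pi f(w)=\gamma Pf(v)\le f(\gamma Pv)\le1-e^{-w}e^{\delta}.$$
Using $e^\delta\ge1+\delta$ and $f(w)\ge0$, we obtain
$$\delta+\gamma P^\pi f(w)\le(1+\delta)(1-e^{-w})\le(1+\delta^+)f(w).$$
Thus $\mathcal Sf(w)\le f(w)$, and $F\le f(w)\le\min(1,w)$. ∎

*Proof of Theorem 2.* Let $u_k=\Psi_k-Q^*$, $s_k=(\Psi_k-\mathcal T\Psi_k)^+$ and $F_k=\Psi_k-\mathcal O\Psi_k$. By Lemma 8 and induction,
$$-k\xi\le u_k\le B+k\xi,\qquad -k\xi\le\mathcal O\Psi_k-Q^*\le B+k\xi.\tag{8}$$
Since $\mathcal T\Psi_0\ge Q^*$, we have $s_0\le B$. The error $e_k$ changes the residual by at most $2\xi$, so Lemma 8 gives $s_{k+1}\le s_kF_k^++2\xi$. Because $F_k^+\le1$,
$$s_K\le B\prod_{k<K}F_k^++2K\xi .$$

Fix $z$. The product vanishes at $z$ unless every $F_k(z)$ is positive. In that case
$$\sum_{k<K}F_k(z)=u_0(z)-u_K(z)+\sum_{k<K}e_k(z)\le B+2K\xi .$$
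By the arithmetic–geometric mean inequality, the product is then at most $((B+2K\xi)/K)^K$.

Finally, (3) gives $\Psi_K-Q^{\pi_K}\le H\|s_K\|$. Together with (8) and $Q^{\pi_K}\le Q^*$, this proves the theorem. ∎

## Appendix B. Proofs of Theorem 3 and Corollary 4

Note that $\Lambda\ge2$, and that a guide satisfies $\|\Psi_0\|\le HR_{\max}+B\le\Lambda$. The next lemma does not use Assumption 2.

**Lemma 9.** Suppose that $\|\Psi_0\|\le\Lambda$. There is a universal constant $C_1$ such that, for every $k$:

1. The ratio of the law of $\mathrm{Act}_k(x)$ to $\pi_{\Psi_k}(\cdot|x)$ lies in $[e^{-\zeta},e^\zeta]$, where $\zeta=M^2/(2n)$.
2. Before clipping, $\hat D_{k+1}(z)$ estimates $(\mathcal O\Psi_k-\Psi_0)(z)$ with mean absolute error at most $\Lambda^{C_1}/\sqrt n$.
3. The value $V^{\pi_{\Psi_k}}(x)$ can be estimated with mean absolute error at most $\Lambda^{C_1}/\sqrt n$.

Each of these three procedures makes at most $(n\Lambda)^{C_1}$ calls in expectation to $\hat D_k$, the simulator and the guide.

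*Proof.* We drop the index $k$. Write $D=\mathbb E\hat D$, so that $\Psi=\Psi_0+D$. Put $\Delta=R_{\max}+2\|\Psi\|$, which bounds $\|\delta\|$.

We have $\mathbb E|\mathrm{Mean}-D|\le M/\sqrt n$. Jensen's inequality and Hoeffding's lemma give $1\le\mathbb Ee^{\mathrm{Mean}-D}\le e^\zeta$. The law of $\mathrm{Act}$ is proportional to $\pi_0\,\mathbb Ee^{\mathrm{Mean}}$, while $\pi_\Psi$ is proportional to $\pi_0e^D$. This proves the first claim. In particular, the two laws are within total variation distance $\zeta$.

The average inside $\mathrm{Soft}(x)$ lies in $[e^{-M},e^M]$. It estimates $(\pi_0e^D)(x)$ with mean absolute error at most $e^M(M+1)/\sqrt n$. Hence $\mathbb E|\mathrm{Soft}-\mathcal L\Psi|\le e^{3M}/\sqrt n$, and
$$\mathbb E|\mathrm{Res}-\delta|\le\tau:=\frac{M+e^{3M}+\|\Psi\|}{\sqrt n}.$$

Let $Y$ be the sum returned by $\mathrm{Roll}$ on the same trajectory, with $\delta(z_t)$ in place of $d_t$. The map $d\mapsto1/(1+d^+)$ is 1-Lipschitz with values in $(0,1]$. Therefore
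$$\mathbb E|\mathrm{Roll}-Y|\le\sum_t\gamma^t\big(\tau+\Delta(t+1)\tau\big)\le(1+\Delta)H^2\tau .$$
The law of $(z_0,\dots,z_t)$ is within total variation distance $t\zeta$ of its law under $\pi_\Psi$. Comparing with (5) and using $\gamma^n\le H/n$ gives
$$|\mathbb EY-F|\le2\Delta H^2\zeta+\Delta H^2/n .$$
Since $|Y|\le\Delta H$, the average of $n$ independent copies of $Y$ has mean absolute deviation at most $\Delta H/\sqrt n$. Each of these error terms is at most a fixed power of $\Lambda$ divided by $\sqrt n$. This proves the second claim.

For the third claim, use (3). Subtract from $\mathrm{Soft}(x)$ the average of $n$ rollouts started at $(x,\mathrm{Act}(x))$, with the product in step 5 omitted. The same bounds apply, with $t\zeta$ replaced by $(t+1)\zeta$.

The procedure $\mathrm{Act}$ makes at most $e^{2M}$ proposals in expectation. All other loops have length $n$ and are nested at most five deep. This gives the count of calls. ∎

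*Proof of Theorem 3.* For any $\Psi$,
$$\log(\pi_\Psi/\pi^*)\le\mathrm{sp}(\Psi-Q^*).\tag{9}$$
If $B\le1/\Lambda$, then (2) and (9) show that $\pi_0$ is $\varepsilon$-optimal, and we take $K=0$ and $n=1$. Assume now that $B>1/\Lambda$. Set
$$K=\lceil10\,\kappa(B,\log\Lambda)\rceil,\qquad\xi=\frac{\Lambda^{-5}}{2K},\qquad n=\big\lceil(\Lambda^{C_1}+M)^2/\xi^2\big\rceil .$$
Then $K=O(\log\Lambda)$, $n=\Lambda^{O(1)}$, $2K\xi\le B$ and $\zeta\le\Lambda^{-4}$.

We show by induction that $e_k=\Psi_{k+1}-\mathcal O\Psi_k$ satisfies $\|e_k\|\le\xi$ for $k<K$. If this holds for all smaller indices, then (8) gives $\|\mathcal O\Psi_k-\Psi_0\|\le B+k\xi\le M$. Clipping to $[-M,M]$ therefore cannot increase the error in Lemma 9. The bias is at most the mean absolute error, so $\|e_k\|\le\xi$.

Put $t=(\log\Lambda)/B\ge1$. We have $t\ge(2+t)/3$, and $\sqrt s/\log s\ge e/2$ for all $s>1$. Hence
$$\frac K{2B}\ge\frac{5t}{\log(2+t)}\ge\sqrt{2+t},\qquad\text{so}\qquad\Big(\frac{2B}K\Big)^K\le(2+t)^{-K/2}\le\Lambda^{-5}.$$
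Theorem 2 now gives
$$\|\Psi_K-Q^*\|\le H(B+1)\Lambda^{-5}\le\tfrac12\Lambda^{-4}.\tag{10}$$
By (9) and Lemma 9, the law $\pi$ of $\mathrm{Act}_K$ satisfies
$$\mathrm{KL}(\pi\|\pi^*)(x)\le2\Lambda^{-4}\quad\text{for every }x.\tag{11}$$
By (2), its loss is at most $2H\Lambda^{-4}\le\varepsilon$.

The bound on the number of calls in Lemma 9 is uniform in the argument, and each call uses fresh randomness. Expected costs therefore multiply across levels, and the total is $\Lambda^{O(K+1)}$. ∎

*Proof of Corollary 4.* If $B\le1/\Lambda$, then $\bar\pi$ is $\varepsilon$-optimal by (2) and (9). Otherwise, consider the integer multiples of $B$ in $[-HR_{\max},HR_{\max}+B]$. There are $\Lambda^{O(1)}$ of them. The smallest one that is at least $\max Q^*$ is a constant guide with error at most $2B$.

Given $x$, set up Algorithm 2 with error parameter $2B$ for each of these constants. For each one, estimate $V^{\pi_{\Psi_K}}(x)$ by Lemma 9. The cost bound and this estimate are valid whether or not the constant is a guide. By Markov's inequality and a union bound, a sample size $n=\Lambda^{O(1)}$ makes all the estimates accurate to $B/2$, except with probability at most $\Lambda^{-5}$.

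All the true values are at most $V^*(x)$. By (2), (9) and (10), one of them is at least $V^*(x)-B/2$. So, outside the failure event, the largest estimate $\hat v$ is within $B$ of $V^*(x)$. Since $V^*(x)\in[\min Q^*,\max Q^*]$, the constant $\hat v+2B$ is then a guide with error at most $4B$. Run Algorithm 2 with this guide and return its action.

On success, the conditional law of the action satisfies (11). On failure, its ratio to $\bar\pi$ is at most $e^{16B}$, so its divergence from $\pi^*$ is at most $17B$. By convexity of the divergence and (2), the loss is at most
$$H(2\Lambda^{-4}+17B\Lambda^{-5})\le\varepsilon .$$
Replacing $B$ by $2B$ or $4B$ changes $\log\Lambda$ and $\kappa$ by at most constant factors. ∎

## Appendix C. Proof of Theorem 5

The proof has four steps. We build a coin that the agent may or may not be able to influence. We nest $k$ levels of such coins while keeping the span small. We then show that each level multiplies the cost of learning a hidden bit. Finally, we convert this into a performance loss.

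Let $N\ge4$ be a power of two, let $k\ge1$, and put $m=14+\lceil84k/B\rceil$. We first describe a *latent* MDP. Its states will later be given uninformative names.

### C.1 A Coin with a Hidden Mode

A coin has a *mode* $b\in\{0,1\}$. It maintains a population $w:\mathbb Z_N\to\{0,1\}$, which starts as the indicator $w_0$ of a fixed half of the sites. It then runs for $N$ generations, each of which proceeds as follows.

1. The transition into the generation draws a uniform *mask* $U\in\mathbb Z_N^N$.
2. The agent's next $N\log_2N$ binary actions spell a vector $A\in\mathbb Z_N^N$.
3. The population becomes $i\mapsto w(U(i)+bA(i))$.

The transition that ends the last generation draws a uniform site $I$. The *outcome* of the coin is $w(I)$, and the population and the masks are then discarded. All rewards within a coin are zero.

Let $p$ be the final fraction of ones in mode 0, and put $\varphi(g)=\log\mathbb Ee^{g(p-1/2)}$.

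**Lemma 10.** Suppose that the value after the coin is $v$ for outcome 0 and $v+g$ for outcome 1. Then the undiscounted optimal regularized value on entering the coin is $v+g/2+b\varphi(g)$. Moreover, $m\varphi(g)=g$ for some $g\in[8/m,14/m]$.

*Proof.* Let $f_t(w)$ be the value after $t$ generations, before the next random draw. Then $f_N(w)$ is $v$ plus $g$ times the fraction of ones in $w$.

In mode 0 we have $f_{t-1}(w)=\mathbb E_Uf_t(w\circ U)$. The fraction of ones is a martingale, so $f_0(w_0)=v+g/2$.

In mode 1 the soft-max backups over the binary actions compose. With $A$ uniform,
$$f_{t-1}(w)=\mathbb E_U\log\mathbb E_Ae^{f_t(w\circ(U+A))}=\log\mathbb E_Ue^{f_t(w\circ U)} .$$
Hence $f_0(w_0)=v+\log\mathbb Ee^{gp}$. This proves the first claim.

Each generation multiplies the expectation of $p_t(1-p_t)$ by $1-1/N$, where $p_t$ is the current fraction of ones. Therefore
$$\operatorname{Var}p=\tfrac14\big(1-(1-1/N)^N\big)>0.158 .$$
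By symmetry, $\varphi(g)=\log\mathbb E\cosh(g(p-\frac12))$. For $0\le g\le1$ it follows that
$$g^2/14\le\log(1+0.079g^2)\le\varphi(g)\le g^2/8 .$$
So $m\varphi(g)-g$ is nonpositive at $8/m$ and nonnegative at $14/m$. ∎

We fix this value of $g$. Note that $g\le1$.

### C.2 The Hard MDP

Define programs $\Pi_j(b)$ recursively.

- $\Pi_0(b)$ is one step with reward $bg$.
- For $j\ge1$, $\Pi_j(b)$ repeats the following $m$ times: toss a coin with mode $b$, run $\Pi_{j-1}$ on its outcome, and take one step with reward $-g/2$. We say that these coins have *level* $j$.

An episode starts in a *decision state*, which holds a fresh uniform bit $\theta$. The agent picks $a\in\{0,1\}$ and receives reward zero. Then $\Pi_k(\theta\oplus a)$ is run. A last step has reward $-\log((1+e^g)/2)$ and starts a new episode.

The latent state records the position in the program, the arguments of the active programs, and the variables of the current coin. There are at most $2m^k$ coins in an episode. All episodes have the same length $\ell\le3m^kN^3$.

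By Lemma 10 and induction on $j$, the program $\Pi_j(b)$ adds exactly $mb\varphi(g)=bg$ to the value of its continuation. A whole episode therefore has optimal value zero. Let $q$ be the undiscounted optimal action-value function up to the end of the current episode. It satisfies (6) with $\rho=0$.

At every state-action pair, $q$ is a sum of the following terms.

- The last reward of the episode lies in $[-g,0]$.
- Each active program $\Pi_j$ with $j\ge1$ contributes its pending reward $-g/2$ and the value of its later repetitions. These total between $-g/2$ and $g/2$.
- At most one further term lies in $[0,g]$. It is either the reward of $\Pi_0$, or the value of the current coin or decision together with the program that it starts.

Consequently
$$\mathrm{sp}(q)\le(k+2)g\le42k/m\le B/2.\tag{12}$$

**Lemma 11.** If $(\rho,q)$ solves (6), then $\|Q^*-\rho H\|\le\mathrm{sp}(q)$ for every $\gamma$. For every stationary policy $\pi$,
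$$V^*(x)-V^\pi(x)\ge\mathbb E^\pi_x\sum_{t\ge0}\gamma^t\,\mathrm{KL}(\pi\|\pi_q)(x_t)-\mathrm{sp}(q).$$
The gain of $\pi$ equals $\rho$ minus the long-run average of $\mathrm{KL}(\pi\|\pi_q)(x_t)$.

*Proof.* Put $h=\mathcal Lq$, which takes values in $[\min q,\max q]$. For a constant $d$,
$$\mathcal T(q+\rho H-d)=q+\rho H-d+(1-\gamma)(d-Ph).$$
Taking $d=\max q$ and $d=\min q$, and using monotonicity, gives
$$q-\max q\le Q^*-\rho H\le q-\min q .$$

By (1) and (6),
$$\pi r-\mathrm{KL}(\pi\|\bar\pi)=\rho+h-\pi Ph-\mathrm{KL}(\pi\|\pi_q).$$
Averaging along a trajectory gives the formula for the gain. Discounting gives
$$V^\pi(x)=\rho H+h(x)-(1-\gamma)\,\mathbb E^\pi_x\sum_t\gamma^th(x_{t+1})-\mathbb E^\pi_x\sum_t\gamma^t\,\mathrm{KL}(\pi\|\pi_q)(x_t).$$
The third term is an average of values of $h$. Subtract this identity from the same identity for $\pi_q$, and use $V^*\ge V^{\pi_q}$. ∎

By (12) and Lemma 11, the latent MDP has $\|Q^*\|\le B/2$.

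We now hide its states. Let $S$ be the latent state set and let $J$ be a large integer. Attach to each state an index in $\{1,\dots,J\}$, redrawn uniformly at every transition. Rename the resulting pairs by a bijection $\sigma$ onto $\{1,\dots,|S|J\}$. This changes no values. For every $\sigma$ we obtain an MDP in the class of Theorem 5.

### C.3 The Cost of Learning the Hidden Bit

Consider first an *ideal experiment*. The planner starts in a decision state with a uniform bit $\theta$. Every simulator call creates a new node in a tree, and the name of that node is independent of its latent state. The only observations that depend on hidden variables are then the rewards of the programs $\Pi_0$. Call $a=\theta\oplus1$ the *good* action.

**Lemma 12.** In the ideal experiment, a planner that makes at most $n'$ calls returns the good action with probability at most $\frac12+n'(2/\sqrt N)^k$.

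*Proof.* Each call that enters a coin creates a new *copy* of that coin. Within a copy, keep only the nodes that start a generation and the exit nodes at which $I$ is drawn. These form a tree of depth $N$. Each inner node $x$ has an independent mask $U_x$. If $y$ is a child of $x$, reached by spelling $A_y$, then
$$w_y(i)=w_x(U_x(i)+bA_y(i)).$$
A *request* asks for the outcome at an exit node whose outcome has not been requested before.

*Lazy evaluation of one copy.* We answer requests without reading the mode $b$ for as long as possible. For a request at $y$, draw the site $i=I_y$ and apply the first rule that fits the pair $(y,i)$.

1. If $y$ is the root, answer $w_0(i)$.
2. If an earlier request visited $(y,i)$, repeat its answer.
3. If an earlier request visited $(y',i)$ for a sibling $y'\ne y$, declare a *collision*.
4. Otherwise, let $x$ be the parent of $y$. Draw $j$ uniformly from $\mathbb Z_N$, record the equation $U_x(i)+bA_y(i)=j$, and continue from $(x,j)$.

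In rule 4 the entry $U_x(i)$ has never been used. So $j$ has the correct conditional law for either value of $b$. At the first collision we read $b$ and solve the recorded equations for the mask entries. From then on we evaluate the copy directly, drawing unused entries when they are needed. For each fixed $b$, this procedure gives the correct joint law of the answers to any adaptive sequence of requests.

Consider the $t$-th request to a copy that has had no collision, and condition on the past. Whenever the procedure reaches a non-root node $y$ on the path of this request, its site is a fresh uniform variable. The probability of a collision at $y$ is therefore at most $n_y/N$, where $n_y$ counts the earlier requests whose paths pass through a sibling of $y$. An earlier path does so at exactly one depth. Hence $\sum_yn_y\le t-1$, and the request collides with probability at most $(t-1)/N$.

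*Composition.* Conditionally on the variables of higher levels, the modes of the level-1 copies are fixed and their masks are independent. We may therefore evaluate all level-1 copies lazily without changing the law of the experiment. An outcome of level 2 is then needed only when a level-1 copy reads its mode. We evaluate the level-2 copies lazily in turn, and continue up to level $k$.

Let $R_j$ be the total number of requests at level $j$. Let $C_j$ be the number of level-$j$ copies that read their mode. Then $R_1\le n'$ and $R_{j+1}\le C_j$.

A copy that reads its mode either receives more than $\sqrt N$ requests, or collides during one of its first $\lfloor\sqrt N\rfloor$ requests. At most $R_j/\sqrt N$ copies are of the first kind. Each request of the second kind collides with conditional probability at most $1/\sqrt N$. Thus
$$\mathbb EC_j\le\frac{2}{\sqrt N}\,\mathbb ER_j .$$
The bit $\theta$ is read only by copies of level $k$. This happens with probability at most $\mathbb EC_k\le n'(2/\sqrt N)^k$. If it does not happen, then with the same random choices the run is identical for $\theta=0$ and $\theta=1$. The returned action is then good for exactly one of the two values. ∎

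### C.4 Completion of the Proof

Suppose that a planner has cost at most
$$n_0=\frac{g^2}{900}\Big(\frac{\sqrt N}2\Big)^k$$
on the whole class. Choose $\sigma$ uniformly at random, and start the planner in a uniformly random decision state. Stop it after $n'=\lfloor30n_0/g\rfloor$ calls. By Markov's inequality, this affects its output with probability at most $g/30$.

Take $J\ge30(n'+1)^2/g$. Except with probability $g/30$, the indices of the initial state and of the $n'$ returned states are all distinct. On that event each new name is uniform among the unused names, whatever the latent state. The planner is then in the ideal experiment.

By Lemma 12, the original planner returns the good action with probability at most $\frac12+3\cdot\frac g{30}=\frac12+\frac g{10}$. Fix a bijection $\sigma$ for which this holds, and let $\pi$ be the planner's policy.

The policy $\pi_q$ gives the good action probability $e^g/(1+e^g)\ge\frac12+\frac g5$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(\pi\|\pi_q)$ over the decision states is at least $g^2/50$. Under any policy, the states at times $0,\ell,2\ell,\dots$ are uniformly random decision states. Also $\sum_i\gamma^{i\ell}\ge H/\ell$. Lemma 11 and (12) now give
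$$\|V^*-V^\pi\|\ge\frac{g^2H}{50\ell}-\frac B2,\qquad\text{and the gain of }\pi\text{ is at most }\rho-\frac{g^2}{50\ell}.\tag{13}$$

It remains to choose the parameters. Let $c=1/25600$, $y=\log H$ and $\kappa=\kappa(B,y)$. Take $k=\lfloor\kappa/128\rfloor$, and let $N$ be the power of two in $(H^{1/24}/2,\,H^{1/24}]$.

Since $B\ge H^{-c}$, we have $\log(2+y/B)\le cy+\log(2+y)$. So for large $H$ we have $k\ge15$ and $k\ge\kappa/256$. Since $k\le y$,
$$m\le84(2+y/B)\le(2+y/B)^8,\qquad\text{and hence}\qquad m^k\le H^{1/16}.$$
It follows that $\ell\le3H^{3/16}$ and $g^2\ge64H^{-1/8}$. Therefore
$$\frac{g^2}{50\ell}\ge0.4\,H^{-5/16}.\tag{14}$$
For large $H$, the loss in (13) is at least $0.4H^{11/16}-\frac12\log H>\sqrt H$. Finally, again for large $H$,
$$n_0\ge\frac{64}{900}H^{-1/8}\big(H^{1/48}/3\big)^k\ge H^{k/50-1/7}\ge H^{k/100}\ge H^{c\kappa}.$$
All the thresholds on $H$ are independent of $B$. ∎

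## Appendix D. Proof of Corollary 7

For the upper bound, choose $\gamma$ so that $H=(B+1)/\varepsilon$. Lemma 11 gives $\mathrm{sp}(Q^*)\le2B$ and $V^*\ge\rho H-B$. Corollary 4, applied with target loss 1, gives a planner of cost $H^{O(\log H/\log\log H)}$ whose policy satisfies $V^\pi\ge\rho H-B-1$.

Let $\mu$ be the Cesàro limit of the state distribution under $\pi$ from any initial state. Since $\mu$ is stationary, the gain from that state is
$$(1-\gamma)\sum_x\mu(x)V^\pi(x)\ge\rho-\varepsilon .$$

For the lower bound, use the construction of Appendix C with $H=1/\varepsilon$. By (12), it belongs to the class. By (13) and (14), a planner of cost at most $H^{c\kappa(B,\log H)}$ loses at least $0.4\,\varepsilon^{5/16}$ in gain, which exceeds $\varepsilon$ when $\varepsilon$ is small. For fixed $B$ we have $\kappa(B,y)=\Theta(y/\log y)$.

The least cost $n$ therefore satisfies $\log n=\Theta(y^2/\log y)$ with $y=\log(1/\varepsilon)$. Inverting this relation gives $y=\Theta(\sqrt{\log n\,\log\log n})$. ∎
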